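\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}^{decr}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\rear}{\mathrm{rear}}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Maximal risk of stacked Grenander and rearrangement estimators of a discrete distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how close stacked Grenander and rearrangement estimators can come to being minimax, for squared $\ell_2$-loss, over all distributions on $\N$, monotone or not. The minimax risk is $(1+\sqrt n)^{-2}$. We prove that exactly one estimator attains it, and that this estimator is not a probability vector. With the best data-driven mixture parameter, the stacked Grenander estimator exceeds the minimax risk by the exact order $n^{-7/4}$, so it is minimax to second order. For the stacked rearrangement estimator the smallest excess is $(2-\sqrt2+o(1))n^{-3/2}$. With the cross-validated parameter neither estimator is minimax even to first order. Finally, we give a mixture parameter that attains the excess $n^{-7/4}$ and, at every decreasing distribution, has the risk of the Grenander estimator up to an absolute factor.
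\end{abstract}

\tableofcontents

\section{Introduction}

Minimax estimation of a probability mass function (p.m.f.) under squared error goes back to Hodges and Lehmann \cite{HL50} for two cells, and to Steinhaus \cite{Ste} and Trybu{\l}a \cite{Try} for finitely many. On $s$ known cells the minimax estimator mixes the empirical estimator with the uniform distribution. The latter receives the weight $1/(1+\sqrt n)$, and the risk is $(1-1/s)(1+\sqrt n)^{-2}$. Data-driven weights for a fixed target were proposed in \cite{FH} and \cite{Sto}.

The Grenander and rearrangement estimators of a decreasing p.m.f.\ were studied by Jankowski and Wellner \cite{JW}. Pastukhov \cite{Pas} used them as targets in place of the uniform distribution and chose the weight by cross-validation; see \cite{Pas2} for a variant. He proved that these \emph{stacked} estimators are $\sqrt n$-consistent at every fixed p.m.f. In his simulations the stacked Grenander estimator compares favourably with the empirical estimator and with that of Trybu{\l}a, also for non-monotone distributions. He lists minimax estimation on an infinite support as unsolved, and uses as a substitute the estimator of Trybu{\l}a on the observed range.

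General results on aggregation are too coarse for a worst-case comparison of these estimators. The oracle inequalities of \cite{RT} split the sample and have a remainder of order $\|p\|_\infty/n$, whereas the whole gap between the maximal risk of the empirical estimator and the minimax risk is about $2n^{-3/2}$.

On $\N$ there is no uniform distribution to shrink towards. Our question is whether a monotone fit can take its place, in the minimax sense, when nothing is assumed about the true p.m.f. Table \ref{tab} gives the answer. The Grenander estimator closes all but a fraction $O(n^{-1/4})$ of the gap, the rearrangement closes the fraction $1/\sqrt2$, and cross-validation widens the gap by a factor of order $\sqrt n$.

\begin{table}[h]
\centering
\caption{Maximal risk over all p.m.f.\ on $\N$, minus the minimax risk.}\label{tab}
\begin{tabular}{|l|l|l|}
\hline
Estimator & Excess & Theorem\\ \hline
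Either stack, cross-validated parameter & $\asymp n^{-1}$ & \ref{thm:cv}\\
Empirical & $\sim 2n^{-3/2}$ & \\
Stacked rearrangement, best parameter & $\sim(2-\sqrt2)n^{-3/2}$ & \ref{thm:rear}\\
Stacked Grenander, best parameter & $\asymp n^{-7/4}$ & \ref{thm:gren}, \ref{thm:adapt}\\
Trybu{\l}a on the observed range & $\asymp n^{-3/2}e^{-\sqrt n/2}$ & \ref{thm:mm}\\ \hline
\end{tabular}
\end{table}

The last estimator in the table makes no use of monotonicity. At the uniform distribution on $\{0,\dots,s-1\}$ its risk is asymptotically $(1-1/s)/n$, against the order $(\log s)/(ns)$ for the Grenander estimator \cite{JW}. We show that a stacked Grenander estimator can keep gains of this kind and still have excess $O(n^{-7/4})$. The aim of doing well on a submodel at a small cost in maximal risk is due to \cite{HL52}; see also \cite{Bic}.

Section \ref{sec:not} contains the definitions, and Section \ref{sec:mm} solves the unrestricted minimax problem. The stacked estimators are treated in Section \ref{sec:st}, and Section \ref{sec:con} discusses what remains open. Standard facts and the proofs of the lemmas are collected in the Appendix.

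\section{Statement of the problem and notation}\label{sec:not}

Let $z_1,\dots,z_n$, $n\ge2$, be independent observations from a p.m.f.\ $p$ on $\N=\{0,1,\dots\}$. Write $x$ for the vector of counts, $t_n=\max_i z_i$, and $\delta^{[j]}$ for the $j$th unit vector. The norm $\|\cdot\|$ is that of $\ell_2$. Let $\Pi$ be the projection onto the cone $\F$ of non-increasing sequences in $\ell_2$, which we call decreasing, and let $\rear$ sort a vector in decreasing order. Put
\[
\hat p=x/n,\qquad \xi=\hat p-p,\qquad \hat g=\Pi\hat p,\qquad \hat r=\rear(\hat p).
\]
A \emph{mixture parameter} is any function $\beta$ of the sample with values in $[0,1]$. The corresponding stacked estimators are
\[
\phi^g_\beta=\beta\hat g+(1-\beta)\hat p,\qquad \phi^r_\beta=\beta\hat r+(1-\beta)\hat p .
\]

Let $h$ stand for $\Pi$ or $\rear$, and $\hat h=h(\hat p)$. Both maps preserve the coordinatewise order and the total mass. Hence, for $x_j\geq1$,
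\[
\Delta_j:=h(x)_j-h(x-\delta^{[j]})_j\in[0,1].
\]
The cross-validated parameter $\hat\beta$ of \cite[Theorem 1]{Pas} is $b_n/a_n$ clipped to $[0,1]$, and $0$ if $a_n=0$. In our notation
\begin{equation}\label{eq:ab}
a_n=\|\hat p-\hat h\|^2,\qquad (n-1)b_n=\sum_j\hat p_j(1-\Delta_j)-\ip{\hat p}{\hat p-\hat h}.
\end{equation}

An estimator $\tilde p$ is any function of the sample with values in $\ell_2$. Its risk and its \emph{excess} are
\[
R(\tilde p,p)=\E\|\tilde p-p\|^2,\qquad \Ex(\tilde p)=\sup_pR(\tilde p,p)-\alpha^2,\qquad\text{where } \alpha=\frac1{1+\sqrt n},
\]
and the supremum is over all p.m.f.\ on $\N$. Note that $\alpha^2=(1-\alpha)^2/n=n^{-1}-2n^{-3/2}+O(n^{-2})$. Since $R(\hat p,p)=(1-\|p\|^2)/n$, we have $\Ex(\hat p)\sim2n^{-3/2}$. The problem is to find $\inf_\beta\Ex(\phi^g_\beta)$ and $\inf_\beta\Ex(\phi^r_\beta)$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

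\section{The minimax estimator for an infinite support}\label{sec:mm}

The estimator $\hat p^*=(1-\alpha)\hat p=x/(n+\sqrt n)$ has the constant risk
\[
(1-\alpha)^2(1-\|p\|^2)/n+\alpha^2\|p\|^2=\alpha^2 .
\]
Letting $s\to\infty$ in the result of \cite{Try} shows that it is minimax, and we claim no novelty for this observation. However, $\hat p^*$ has total mass $1-\alpha$. Suppose that the missing mass is distributed according to a random p.m.f.\ $\hat u$ with $\ip{\hat p}{\hat u}=\|\hat u\|^2$. Since $\hat p^*-p=\xi-\alpha\hat p$, expanding the square gives
\begin{equation}\label{eq:id}
R\big(\alpha\hat u+(1-\alpha)\hat p,\,p\big)=\alpha^2+2\alpha\,\E\ip{\xi}{\hat u}-\alpha^2\,\E\|\hat u\|^2 .
\end{equation}
This applies to $\hat u=\hat g$. It also applies to the uniform distribution on $\{0,\dots,t_n\}$, which gives the substitute $\hat p^{mm}$ used in \cite{Pas}. The next theorem shows that the missing mass can be placed very cheaply, but never for free.

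\begin{theorem}\label{thm:mm}
\textup{(i)} If $\Ex(\tilde p)\le0$, then $\tilde p=\hat p^*$ for every sample. In particular, no estimator whose values are probability vectors is minimax.

\textup{(ii)} With $\kappa_n=2\alpha(1-\alpha/2)^{n+1}/(n+1)$ we have $\kappa_n/e\le\Ex(\hat p^{mm})\le\kappa_n$.
\end{theorem}

\begin{proof}
(i) We use a limiting Bayes argument, as in \cite{Bly}; see \cite{Bro} for admissibility results in related nonparametric problems. Write $\tilde p=\hat p^*+u$. For a finitely supported p.m.f.\ $\nu$, give $p$ the prior $\Dir(\sqrt n\,\nu)$. By Lemma \ref{lem:dir} in the Appendix the posterior mean is $\hat p^*+\alpha\nu$. The Bayes risk of $\tilde p$ is at most that of $\hat p^*$, so $\E\|u-\alpha\nu\|^2\le\|\alpha\nu\|^2$ under the marginal law of the sample. Therefore
\begin{equation}\label{eq:blyth}
\E\|u\|^2\le2\|\nu\|\,\E\|u\| .
\end{equation}

Fix a finite set $S$. Take $\nu=\eps\mu+(1-\eps)\nu_m$ with $0<\eps<1$, where $\mu$ is uniform on $S$ and $\nu_m$ is uniform on $\{m,\dots,2m-1\}$. By Lemma \ref{lem:dir}, the sample can be generated as follows. Draw a partition of $\{1,\dots,n\}$, mark each block by $\mu$ or $\nu_m$ with probabilities $\eps$ and $1-\eps$, and draw the common value of each block from its mark.

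There are finitely many marked partitions $\pi$. Their probabilities $w_\pi(\eps)$ are positive and do not depend on $m$. The numbers $d_\pi(m)=\E[\|u\|^2\mid\pi]^{1/2}$ do not depend on $\eps$. By \eqref{eq:blyth},
\[
\sum_\pi w_\pi(\eps)d_\pi(m)^2\le2(\eps+m^{-1/2})\sum_\pi w_\pi(\eps)d_\pi(m).
\]
The choice $\eps=1/2$ shows that the $d_\pi(m)$ are bounded, so they converge to limits $d_\pi$ along a subsequence. Then $\sum_\pi w_\pi(\eps)d_\pi(d_\pi-2\eps)\le0$ for every $\eps$. If some $d_\pi$ were positive, this would fail once $2\eps$ is below the least positive one. Hence all $d_\pi$ vanish. For the partition into singletons, all marked by $\mu$, the number $d_\pi(m)^2$ is the average of $\|u\|^2$ over $S^n$, whatever $m$ is. Thus $u=0$ on $S^n$, and $S$ was arbitrary.

(ii) Let $F$ be the distribution function of $p$. By \eqref{eq:id},
\[
R(\hat p^{mm},p)-\alpha^2=2\alpha\,\E\,\frac{1-\alpha/2-F(t_n)}{t_n+1}.
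\]
Since $\Prb[F(t_n)\le y]\le y^n$, this is at most $2\alpha\int_0^{1-\alpha/2}y^n\,dy=\kappa_n$. For $p=y\delta^{[0]}+(1-y)\delta^{[m]}$ it tends to $2\alpha y^n(1-\alpha/2-y)$ as $m\to\infty$. Take $y=n(1-\alpha/2)/(n+1)$.
\end{proof}

\section{Maximal risk of the stacked estimators}\label{sec:st}

\subsection{The cross-validated mixture parameter}

When only two cells are out of order, cross-validation acts on their difference like a James--Stein rule in dimension one. Such a rule can increase the risk, and the increase is visible in the worst case.

\begin{theorem}\label{thm:cv}
Let $\hat\phi$ be $\phi^g_{\hat\beta}$ or $\phi^r_{\hat\beta}$. Then
\[
1.004\le\liminf_n\,n\sup_pR(\hat\phi,p)\le\limsup_n\,n\sup_pR(\hat\phi,p)\le4 .
\]
\end{theorem}

\begin{proof}
Since $\|\hat h\|\le\|\hat p\|$, \eqref{eq:ab} gives $b_n\le1/(n-1)$. So $\|\hat\phi-\hat p\|^2=\hat\beta^2a_n\le1/(n-1)$, and the upper bound follows from the triangle inequality.

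For the lower bound let $v=0.045$. Fix a p.m.f.\ $q$ on a large set $\{0,\dots,s\}$ with
\[
q_0=q_1=v>q_2>\dots>q_s>0,\qquad \|q\|^2\le2v^2+10^{-5}.
\]
Put $\sigma=\sqrt{v/n}$, $d=(\delta^{[1]}-\delta^{[0]})/\sqrt2$ and $p=q+4\sigma d$. Then $Y_n=\ip{\hat p}{d}/\sigma$ converges in law to $Y\sim N(4,1)$ and has bounded fourth moments.

Outside an event of probability exponentially small in $n$, the vectors $x$ and $x-\delta^{[j]}$ can be out of order only in the cells $0$ and $1$. Then $\hat p-\hat h=k\sigma(Y_n)_+d$, where $k=1$ for $\Pi$ and $k=2$ for $\rear$. Also $\Delta_j=1$ for $2\le j\le s$, and $\Delta_0=\Delta_1=1-k/2$ if $x_1>x_0$. So on $\{Y_n>0\}$ we have $na_n=k^2vY_n^2$ and $nb_n=kv+o_p(1)$. It follows that $\hat p-\hat\phi=\sigma\psi_nd$, where $0\le\psi_n\le2|Y_n|$ and $\psi_n-\psi(Y_n)\to0$ in probability, with
\[
\psi(y)=\min(ky,1/y)\ \text{ for }y>0,\qquad\psi(y)=0\ \text{ for }y\le0 .
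\]
Uniform integrability and Gaussian integration by parts give
\[
n\{R(\hat\phi,p)-R(\hat p,p)\}\to v\,\E[\psi(Y)^2-2(Y-4)\psi(Y)]=v\,\E[\psi(Y)^2-2\psi'(Y)].
\]
The function $\psi^2-2\psi'$ equals $3/y^2$ for $y>1$ and is at least $-4$ elsewhere. We have $\Prb[Y>1]\ge0.9986$ and $\E[Y;Y>1]\le4$. By Jensen's inequality the last expectation is at least $3(0.9986)^3/16-4(0.0014)>0.18$. Hence $\lim nR(\hat\phi,p)\ge1-2v^2-10^{-5}+0.18v>1.004$.
\end{proof}

With $q=(1/2,1/2)$, the same computation gives a sequence of distributions along which the risk of $\hat\phi$ is eventually more than $1.18$ times that of $\hat p$.

\subsection{The stacked Grenander estimator}

By \eqref{eq:id}, we have to compare $\E\ip{\xi}{\hat g}$ with $\E\|\hat g\|^2$. The first quantity is the multinomial analogue of the degrees of freedom of isotonic regression \cite{MW}. The following bound, which requires no monotonicity of $p$, is the main step.

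\begin{lem}\label{lem:opt}
For every p.m.f.\ $p$ and every $0<b\le1$,
\[
\E\ip{\xi}{\hat g}\le\frac b4\,\E\|\hat g\|^2+\frac{C}{b^{3/2}n^2}.
\]
\end{lem}
\begin{proof}
See the Appendix.
\end{proof}

\begin{theorem}\label{thm:gren}
For every $n$ and every p.m.f.\ $p$,
\begin{equation}\label{eq:up}
R(\phi^g_\alpha,p)\le\alpha^2-\tfrac12\alpha^2\|\Pi p\|^2+Cn^{-7/4}.
\end{equation}
Conversely, for all large $n$, every mixture parameter $\beta$ satisfies $\Ex(\phi^g_\beta)\ge cn^{-7/4}$.
\end{theorem}

The exponent arises as follows. Minimaxity requires shrinking the cells with probability of order $n^{-1/2}$, and leaving one of them unshrunk costs about $n^{-2}$. Their counts have standard deviation of order $n^{1/4}$. So about $n^{1/4}$ of them can be placed in an order that the sample nearly respects, and no stack moves those appreciably.

\begin{proof}
Inequality \eqref{eq:up} follows from \eqref{eq:id}, Lemma \ref{lem:opt} with $b=\alpha$, and Lemma \ref{lem:iso}(iii).

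For the lower bound we construct a prior. Let $k=\lfloor\theta n^{1/4}\rfloor$, where $\theta\in(0,1)$ is an absolute constant chosen below. On the head $H=\{0,\dots,k-1\}$ fix
\[
p_j=\frac\alpha4\Big(2-\frac jk\Big),\qquad\eta:=\sum_{j<k}p_j\in[k\alpha/4,\,k\alpha/2].
\]
On the tail $T=\N\setminus H$ let $p_T=(1-\eta)q$, where $q\sim\Dir(\sqrt n\,\nu_m)$ and $\nu_m$ is uniform on $\{m,\dots,2m-1\}$. Subscripts $H$ and $T$ denote restrictions, extended by zero. In this proof $o(1)$ refers to $m\to\infty$ with $n$ fixed, uniformly in the sample.

By \eqref{eq:minmax}, the entries of $\hat g-\Pi\hat p_H$ lie in $[0,1/(m-k)]$, and their sum is at most one. So, with $u=\hat p_H-\Pi\hat p_H$,
\[
\phi^g_\beta=\hat p_H-\beta u+(1-\beta)\hat p_T+o(1)\quad\text{in }\ell_2 .
\]
Let $N$ be the number of observations in $T$. The counts $x_H$ are independent of $q$. By Lemma \ref{lem:dir}, the posterior mean of $p_T$ is $(1-\beta^*)\hat p_T+o(1)$, where
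\[
\beta^*=1-\frac{n(1-\eta)}{N+\sqrt n}.
\]
The Bayes risk of this posterior mean is, up to $o(1)$,
\[
(1-\eta)^2\,\E\,\frac{\sqrt n}{(\sqrt n+1)(N+\sqrt n)}\ge\frac{\alpha^2(1-\eta)^2}{1-\eta+\eta\alpha}\ge\alpha^2(1-\eta-\eta\alpha)\ge\alpha^2-\frac{\eta(1-\alpha)}n .
\]
Here we used Jensen's inequality and $\alpha^2=(1-\alpha)^2/n$. Also $\E\|\xi_H\|^2\ge\eta(1-\alpha/2)/n$. Put $w=\ip{\xi_H}{u}$. Adding the head and the tail, we see that the Bayes risk of $\phi^g_\beta$ is at least
\begin{equation}\label{eq:low}
\alpha^2+\frac{\alpha\eta}{2n}-\E Q-o(1),\qquad Q=2\beta w-(\beta-\beta^*)^2\|\hat p_T\|^2 .
\end{equation}

It remains to bound $\E Q$. We always have $Q\le C$. By Bernstein's inequality, $|N-n(1-\eta)|\le\sqrt n$ with probability at least $1-2\exp(-cn^{1/4})$. On this event, for large $n$, we have $N\ge n/2$ and $0\le\beta^*\le4\alpha$. Moreover $\|\hat p_T\|^2\ge1/(4D)$, where $D$ is the number of occupied tail cells. Maximising over $\beta$ gives, on this event,
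\[
Q\le2\beta^*w+w^2/\|\hat p_T\|^2\le8\alpha|w|+4Dw^2 .
\]
Since $p_H$ is decreasing, $\|u\|\le\|\xi_H\|$. By \eqref{eq:mom}, $\E\|\xi_H\|^4\le C\eta^2/n^2$, and by Lemma \ref{lem:dir}, $\E[D\mid x_H]\le C\sqrt n\log n$. Hence $\E[Dw^2]\le Cn^{-2}\log n$.

The gaps of $p_H$ equal $\gamma=\alpha/(4k)$. Adding to $p_H$ the vector $\xi_H$ with entries clipped to $[-\gamma/2,\gamma/2]$ gives an element of $\F$. Therefore
\[
\E\|u\|^2\le\sum_{j<k}\E\big[\xi_j^2;|\xi_j|>\gamma/2\big]\le\frac4{\gamma^2}\sum_{j<k}\E\xi_j^4\le\frac{Ck^3}{n^2}\le\frac{C\theta^2\eta}n .
\]
By the Cauchy--Schwarz inequality, $\E|w|\le C\theta\eta/n$. Choose $\theta$ so that $8\,\E|w|\le\eta/(4n)$, and let $m\to\infty$ in \eqref{eq:low}. We get
\[
\Ex(\phi^g_\beta)\ge\frac{\alpha\eta}{4n}-Cn^{-2}\log n\ge cn^{-7/4}
\]
for all large $n$.
\end{proof}

\subsection{The stacked rearrangement estimator}

For a sample located far from the origin, the Grenander estimator has a small norm. The rearrangement always has the norm of $\hat p$. This difference changes the second-order constant.

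\begin{theorem}\label{thm:rear}
We have $\inf_\beta\Ex(\phi^r_\beta)=(2-\sqrt2+o(1))n^{-3/2}$. The constant parameter $\beta=1/(1+\sqrt{2n})$ attains this expansion.
\end{theorem}

\begin{proof}
For the lower bound let $p\sim\Dir(A\nu_m)$, with $A=\sqrt{2n}$, $\nu_m$ as above and $m\ge n$. Then $\hat r$ and $\hat p$ have disjoint supports and equal norms. As $m\to\infty$, the posterior mean is $(1-\beta^*)\hat p+o(1)$ with $\beta^*=A/(n+A)$. For any $\beta$,
\[
\|\phi^r_\beta-(1-\beta^*)\hat p\|^2=\{(\beta-\beta^*)^2+\beta^2\}\|\hat p\|^2\ge\tfrac12(\beta^*)^2\|\hat p\|^2 .
\]
Since $\E\|\hat p\|^2\ge\E\|p\|^2\ge1/(A+1)$, Lemma \ref{lem:dir} gives
\[
\sup_pR(\phi^r_\beta,p)\ge\frac A{(A+1)(n+A)}\Big(1+\frac A{2(n+A)}\Big)=\frac1n-\frac{\sqrt2}{n^{3/2}}+O(n^{-2}).
\]

Now let $\beta=1/(1+\sqrt{2n})$, so that $(1-\beta)^2/n=2\beta^2=n^{-1}-\sqrt2n^{-3/2}+O(n^{-2})$. Expanding $\|(1-\beta)\xi+\beta(\hat r-p)\|^2$ and using $\|\hat r\|=\|\hat p\|$, we obtain
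\begin{equation}\label{eq:rid}
R(\phi^r_\beta,p)=2\beta^2+\beta^2\,\E\|\xi\|^2+2\beta\,\E\big[\ip{\xi}{\hat r}-\beta\ip{\hat p}{\hat r}\big].
\end{equation}
The second term is $O(n^{-2})$. For the rearrangement, $\Delta_j$ is the indicator of the set
\[
S=\big\{j:\ x_j\ge1,\ \#\{i:x_i\ge x_j\}=j+1\big\}.
\]
On $S$ we have $\rear(x)_j=x_j$, and the counts are strictly decreasing along $S$. By \eqref{eq:stein},
\[
n^2\,\E\big[\ip{\xi}{\hat r}-\beta\ip{\hat p}{\hat r}\big]\le\E\sum_{j\in S}(x_j-\beta x_j^2)\le\E\sum_{j\in S}x_j1\{x_j\le3\sqrt n\}=:\Sigma .
\]
By \eqref{eq:rid} it suffices to show that $\Sigma=o(n)$ uniformly in $p$.

Fix $\eps>0$ and an integer $K$. The counts on $S$ below $\eps\sqrt n$ are distinct, so their sum is at most $\eps^2n$. Let $S'=\{j\in S:\eps\sqrt n\le x_j\le3\sqrt n\}$. Every $j\in S'$ satisfies $j+1\le n/x_j\le\sqrt n/\eps$. Among pairs $i<j$ of consecutive elements of $S'$, at most $\sqrt n/(\eps K)$ have $j-i>K$, and at most $3\sqrt n/K$ have $x_i-x_j>K$. Each remaining pair belongs to a fixed list of at most $K\sqrt n/\eps$ pairs and satisfies
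\[
x_i+x_j\ge\eps\sqrt n,\qquad0<x_i-x_j\le K .
\]
Given $x_i+x_j=N$, the count $x_i$ is binomial. By Stirling's formula it takes a given value in $[N/4,3N/4]$ with probability at most $C/\sqrt N$, whatever the success probability. So the expected number of remaining pairs is $o(\sqrt n)$, uniformly in $p$. Hence $\limsup_n\sup_p\Sigma/n\le\eps^2+3(3+1/\eps)/K$. Let $K\to\infty$ and then $\eps\to0$.
\end{proof}

\subsection{Adaptation to a decreasing distribution}

The weight $\alpha$ is too small to profit from monotonicity. We raise it to one when the Grenander estimator is smooth and fits the data. For a decreasing p.m.f.\ $f$ define the roughness
\[
J(f)=f_0+\sum_j\min\{n(f_j-f_{j+1})^2,\ f_j\}.
\]
For a threshold $\eps_0>0$ let
\[
\mathcal A=\big\{J(\hat g)\le\eps_0,\ \ n\|\hat p-\hat g\|^2\le3/2\big\},\qquad
\tilde\beta=\begin{cases}1&\text{on }\mathcal A,\\ \alpha&\text{otherwise,}\end{cases}
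\qquad\tilde\phi=\phi^g_{\tilde\beta}.
\]
We need two lemmas. The first says that a smooth fit is nearly orthogonal to the noise. The second says that $\hat g$ is smooth when it is accurate.

\begin{lem}\label{lem:width}
Let $\mathcal S$ be the set of decreasing p.m.f.\ $f$ with $J(f)\le\eps_0$ and $\|f-p\|\le3/\sqrt n$. If $\eps_0$ is below an absolute constant, $n\ge1/\eps_0$ and $\mathcal S\ne\emptyset$, then $n\,\E\sup_{f\in\mathcal S}\ip{\xi}{f-p}\le1/20$.
\end{lem}

\begin{lem}\label{lem:rough}
Let $p$ be decreasing and $\rho=nR(\hat g,p)$. Then $\rho\ge cp_0(1-p_0)$. If $p_0\le1/2$, then for every sample
\[
J(\hat g)\le C\sqrt\rho+8n\|\hat g-p\|^2+\|\hat g-p\| .
\]
\end{lem}
\begin{proof}
Both lemmas are proved in the Appendix.
\end{proof}

\begin{theorem}\label{thm:adapt}
There is an absolute constant $\eps_0$ for which the following hold for all $n$.

\textup{(i)} $\Ex(\tilde\phi)\le Cn^{-7/4}$.

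\textup{(ii)} $R(\tilde\phi,p)\le C\,R(\hat g,p)$ for every decreasing $p$.

\textup{(iii)} If $p$ is decreasing, $p_0\le1/2$ and $nR(\hat g,p)\le c$, then
\[
\Prb[\tilde\phi\ne\hat g]\le C\exp\{-c/(p_0+n^{-1/2})\}.
\]
\end{theorem}

\begin{proof}
Put $v=\|p\|_\infty$ and $\omega=v+n^{-1/2}$.

(i) The loss is bounded, so we may assume that $n$ is large, and in particular that $n\ge\eps_0^{-3}$. Let $\Gamma=(\|\hat g-p\|^2-\|\phi^g_\alpha-p\|^2)1_{\mathcal A}$. By \eqref{eq:up} it suffices to prove
\begin{equation}\label{eq:goal}
\E\Gamma\le\tfrac12\alpha^2\|\Pi p\|^2+Cn^{-2}.
\end{equation}
We have $\Gamma\le3/n+2\|\xi\|^2$. So \eqref{eq:mom} gives $\E\Gamma\le Cn^{-1}\Prb[\Gamma>0]^{1/2}$.

Suppose first that $v>2\eps_0$ or $\|p-\Pi p\|>n^{-1/3}$. On $\mathcal A$ we then have $\|\hat g-p\|\ge n^{-1/3}$, and hence $\|\xi\|\ge n^{-1/3}/2$. Since $\E\|\xi\|\le n^{-1/2}$, the bounded differences inequality gives $\Prb[\mathcal A]\le\exp(-cn^{1/3})$, and \eqref{eq:goal} follows.

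In the remaining case $v\le2\eps_0$ and $v\le\|\Pi p\|+n^{-1/3}$. By Lemmas \ref{lem:width} and \ref{lem:conc}, outside an event of probability $Ce^{-c/\omega}$,
\[
0.9\le n\|\xi\|^2\le1.1\qquad\text{and}\qquad n\ip{\xi}{f-p}\le0.1\ \text{ for all }f\in\mathcal S .
\]
These $c,C$ do not depend on $\eps_0$. If $\mathcal A$ also occurs, then $\hat g\in\mathcal S$, and for $\alpha\le1/15$,
\[
\frac{n\Gamma}{1-\alpha}=(1+\alpha)n\|\hat p-\hat g\|^2-2n\|\xi\|^2+2n\ip{\xi}{\hat g-p}\le1.5(1+\alpha)-1.6\le0 .
\]
Thus $\E\Gamma\le Cn^{-1}e^{-c/\omega}\le Cn^{-1}(v^3+n^{-3/2})$. If $v\le2n^{-1/3}$, this is $O(n^{-2})$. Otherwise $v\le2\|\Pi p\|$, so $v^3\le8\eps_0\|\Pi p\|^2$. As $\alpha^2\ge1/(4n)$, \eqref{eq:goal} holds for small enough $\eps_0$. We fix such an $\eps_0$ from now on.

(iii) Here $v=p_0$ and $\|\hat p-\hat g\|\le\|\xi\|$. By Lemma \ref{lem:rough} there are absolute constants $\tau,c_0\in(0,1)$ such that, for $\rho\le c_0$,
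\begin{equation}\label{eq:rej}
\mathcal A^c\subset\{\sqrt n\|\hat g-p\|>\tau\}\cup\{n\|\xi\|^2>3/2\}.
\end{equation}
We may take $c_0\le\tau^4/16$. The second event is covered by Lemma \ref{lem:conc}. For the first we use a localised supremum, as in \cite{Cha}:
\[
Z=n\sup\{\ip{\xi}{f-p}:\ f\in\F,\ \|f-p\|\le\tau/\sqrt n\}.
\]
For $f\in\F$, the projection inequality $\ip{\hat p-\hat g}{f-\hat g}\le0$ can be written as
\[
\ip{\xi}{f-p}+\|\hat g-p\|^2\le\ip{\xi+f-p}{\hat g-p}.
\]
This gives $\E Z\le2\sqrt\rho\le\tau^2/2$. With $f=p$ it gives $\|\hat g-p\|^2\le\ip{\xi}{\hat g-p}$. So if $\sqrt n\|\hat g-p\|>\tau$, the point of the segment $[p,\hat g]$ at distance $\tau/\sqrt n$ from $p$ shows that $Z\ge\tau^2$. Now apply Lemma \ref{lem:conc}.

(ii) For decreasing $p$ we have $\|\hat g-p\|\le\|\xi\|$, and hence $\|\tilde\phi-p\|\le\|\xi\|$. So $R(\tilde\phi,p)\le2(1-p_0)/n$. This settles the case $\rho>c_0$, and, by Lemma \ref{lem:rough}, the case $p_0>1/2$. Otherwise \eqref{eq:rej} yields
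\[
nR(\tilde\phi,p)\le\rho+\tfrac32\Prb[\sqrt n\|\hat g-p\|>\tau]+\E\big[n\|\xi\|^2;\,n\|\xi\|^2>\tfrac32\big]
\le\rho+\frac{3\rho}{2\tau^2}+6\,\mathrm{Var}(n\|\xi\|^2).
\]
By \eqref{eq:mom} and Lemma \ref{lem:rough}, the last term is at most $36p_0\le C\rho$.
\end{proof}

\section{Conclusion and discussion}\label{sec:con}

On an infinite support the Grenander estimator can replace the uniform distribution in the formula of Trybu{\l}a, at a cost of exact order $n^{-7/4}$. No choice of the mixture parameter gives the rearrangement this property. The ranking of the two stacks observed in \cite{Pas} therefore has a counterpart that needs no assumption on $p$. The advantage of cross-validated stacking over the empirical estimator, on the other hand, does not hold in the worst case.

Several questions remain. First, we have not determined the constant in front of $n^{-7/4}$, nor the limit in Theorem \ref{thm:cv}. Second, our proof requires a very small $\eps_0$. Theorem \ref{thm:adapt} shows that adaptation and second-order minimaxity are compatible, but it does not supply a threshold for practical use. Finally, the priors in our lower bounds use arbitrarily distant cells, so the smallest excess on a given finite support needs a separate analysis.

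\section{Appendix}

We begin with standard facts. For the first lemma see \cite{RWD,JW}; part (ii) is the switch relation of \cite{Gro}.

\begin{lem}\label{lem:iso}
Let $f\in\ell_1$ be nonnegative. The partial sums of $\Pi f$ form the least concave majorant of those of $f$, and
\begin{equation}\label{eq:minmax}
(\Pi f)_j=\min_{i\le j}\ \sup_{l\ge j}\ \frac{f_i+\dots+f_l}{l-i+1}.
\end{equation}
Moreover:

\textup{(i)} $f$ and $\Pi f$ have the same sum over each level set of $\Pi f$, and $\ip{f}{\Pi f}=\|\Pi f\|^2$;

\textup{(ii)} for $y>0$, the integer $U_f(y)=\#\{j:(\Pi f)_j>y\}$ maximises $k\mapsto\sum_{j<k}f_j-yk$;

\textup{(iii)} $\|\Pi f\|=\sup\{\ip fu:u\in\F,\|u\|\le1\}$ is convex in $f$, so that $\|\Pi p\|^2\le\E\|\hat g\|^2$.
\end{lem}

The second lemma consists of the usual conjugate formulas and the urn scheme of \cite{BM}.

\begin{lem}\label{lem:dir}
Let $\nu$ be a finitely supported p.m.f., $A>0$, $q\sim\Dir(A\nu)$, and let $x$ be the counts of $N$ draws from $q$. Then $\E\|q\|^2\ge1/(A+1)$. The posterior mean is $(x+A\nu)/(N+A)$, and its Bayes risk is
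\[
\frac{A(1-\|\nu\|^2)}{(A+1)(N+A)}.
\]
Marginally, the draws are obtained by assigning independent values with law $\nu$ to the blocks of a random partition of $\{1,\dots,N\}$. The law of the partition does not depend on $\nu$ and charges every partition. The expected number of blocks is $\sum_{i=0}^{N-1}A/(A+i)$.
\end{lem}

Next, let $x'$ be the counts of $z_1,\dots,z_{n-1}$. For a bounded function $f$, exchangeability gives $\E[x_jf(x-\delta^{[j]})]=np_j\E f(x')$, the multinomial form of the identity in \cite{Hud}. Hence
\begin{equation}\label{eq:stein}
\E[(x_j-np_j)f(x)]=\E\big[x_j\{f(x)-f(x-\delta^{[j]})\}\big]-np_j\,\E[f(x)-f(x')].
\end{equation}
The last expectation is nonnegative if $f$ is non-decreasing in every coordinate.

With $v=\|p\|_\infty$ we also have
\begin{equation}\label{eq:mom}
\E\xi_j^4\le\frac{3p_j^2}{n^2}+\frac{p_j}{n^3},\qquad1-v\le n\,\E\|\xi\|^2\le1,\qquad\mathrm{Var}(n\|\xi\|^2)\le6v .
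\end{equation}
For the last bound, put $Y_i=\delta^{[z_i]}-p$. Then $n\|\xi\|^2=n^{-1}\sum_i\|Y_i\|^2+2n^{-1}\sum_{i<l}\ip{Y_i}{Y_l}$. The summands are uncorrelated, $\mathrm{Var}\|Y_i\|^2\le4v^2$, and $\E\ip{Y_i}{Y_l}^2\le v$.

\begin{lem}\label{lem:conc}
Let $\omega=\|p\|_\infty+n^{-1/2}$, and let $Z=n\sup_{u\in\mathcal U}\ip{\xi}{u}$ for a nonempty set $\mathcal U$ of vectors of norm at most $3/\sqrt n$. For $0<t\le1$,
\[
\Prb[|Z-\E Z|\ge t]\le2e^{-ct^2/\omega},\qquad\Prb\big[|n\|\xi\|^2-1|>0.1\big]\le Ce^{-c/\omega}.
\]
\end{lem}

\begin{proof}
We use Talagrand's inequality in the form of \cite[Theorems 1.1 and 1.2]{KR}. Let $Z$ be the supremum, over a countable class, of sums of independent centred terms bounded by $B$, each sum having variance at most $V$. Then each of the two tails of $Z-\E Z$ at $t$ is at most $\exp\{-t^2/(2V+4B\,\E Z+3Bt)\}$. Here we may take $\mathcal U$ countable, $B=6/\sqrt n$ and $V=9v$, and $\E Z\le3$. For the second bound take $Z=\sqrt n\|\xi\|$. By \eqref{eq:mom}, $|\E Z-1|\le\E|Z^2-1|\le\sqrt{7v}$. This proves the claim for small $v$, and otherwise it is trivial.
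\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:opt}]
We work with counts. Put $\lambda=np$ and $G=\Pi x$, and split $G$ at a height $Y>0$.

\emph{Above $Y$.} Apply \eqref{eq:stein} to $f(x)=((\Pi x)_j-Y)_+$ and sum over $j$. By Lemma \ref{lem:iso}(i),
\begin{equation}\label{eq:high}
\E\ip{x-\lambda}{(G-Y)_+}\le\E\sum_jx_j1\{G_j>Y\}=\E\sum_jG_j1\{G_j>Y\}\le\frac{\E\|G\|^2}Y .
\end{equation}

\emph{A maximal inequality.} Let $X(k)=\sum_{j<k}x_j$ and $\Lambda(k)=\sum_{j<k}\lambda_j$. By the quantile transformation, $X(k)-\Lambda(k)=W(\Lambda(k))$. Here $W(t)+t$ counts the points in $[0,t]$ among $n$ independent uniform points of $[0,n]$. For a fixed $t_0$, let $W^*(s)$ be the supremum of $|W(t)-W(t_0)|$ over $|t-t_0|\le s$. Then
\begin{equation}\label{eq:doob}
\E W^*(s)^4\le Cs^2\qquad\text{for }s\ge1 .
\end{equation}
Indeed, the increments of $W$ on either side of $t_0$ are distributed, up to sign, as $W$ itself. The process $W(t)/(1-t/n)$ is a martingale, and $\E W(t)^4\le3t^2+t$. Doob's inequality gives the bound on stretches of length at most $n/2$, and a longer stretch is cut in two.

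Let $0<\eps\le1/2$, and let $\Omega(t_0)$ be the supremum of $|W(t)-W(t_0)|$ over those $t$ for which $|W(t)-W(t_0)|\ge\eps|t-t_0|$. Splitting $|t-t_0|$ dyadically and using \eqref{eq:doob}, we get
\begin{equation}\label{eq:peel}
\E\Omega(t_0)\le\E W^*(\eps^{-2})+\sum_{i\ge1}\frac{\E W^*(2^i\eps^{-2})^4}{(2^{i-1}/\eps)^3}\le\frac C\eps .
\end{equation}

\emph{Below $Y$.} Since $\min(G_j,Y)=\int_0^Y1\{j<U_x(y)\}\,dy$,
\begin{equation}\label{eq:cake}
\ip{x-\lambda}{\min(G,Y)}=\int_0^YW\big(\Lambda(U_x(y))\big)\,dy .
\end{equation}
Fix $y>0$. Let $k=U_x(y)$, and define the deterministic integers
\[
k_-=U_\lambda\big(y/(1-\eps)\big)\ \le\ k_+=U_\lambda\big(y/(1+\eps)\big).
\]
Write $t=\Lambda(k)$ and $t_\pm=\Lambda(k_\pm)$. Lemma \ref{lem:iso}(ii), applied to $x$ and to $\lambda$, gives
\begin{align*}
X(k)-X(k_+)&\ge y(k-k_+)\ge(1+\eps)(t-t_+)&&\text{if }k>k_+,\\
X(k_-)-X(k)&\le y(k_--k)\le(1-\eps)(t_--t)&&\text{if }k<k_- .
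\end{align*}
In the first case $W(t)-W(t_+)\ge\eps|t-t_+|$, and in the second $W(t)-W(t_-)\ge\eps|t-t_-|$. So in all cases
\[
W(t)-W(t_-)\le\sup_{t_-\le s\le t_+}|W(s)-W(t_-)|+\Omega(t_-)+\Omega(t_+).
\]
Put $M(y)=t_+-t_-$. As $\E W(t_-)=0$, \eqref{eq:doob} and \eqref{eq:peel} give
\[
\E W(t)\le C\big(\sqrt{M(y)}+1/\eps\big)\le C\big(\eps M(y)+1/\eps\big).
\]
Let $\gamma=\Pi\lambda$. By Lemma \ref{lem:iso}(i), $M(y)=\sum_j\gamma_j1\{(1-\eps)\gamma_j\le y<(1+\eps)\gamma_j\}$. Hence
\[
\int_0^\infty M(y)\,dy=2\eps\|\gamma\|^2\le2\eps\,\E\|G\|^2 .
\]
Combining this with \eqref{eq:high} and \eqref{eq:cake}, we arrive at
\[
\E\ip{x-\lambda}{G}\le\big(1/Y+C\eps^2\big)\E\|G\|^2+CY/\eps .
\]
Take $Y=8/b$ and $\eps^2=b/(8C)$, where $C\ge1$, and divide by $n^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:width}]
Let $L$ be an integer with $L\eps_0\le1$. Define the moving average $(Pf)_j=L^{-1}\sum_{i=0}^{L-1}f_{j-i}$, with $f_j=0$ for $j<0$. It is a contraction of $\ell_2$, and its adjoint satisfies $\E\|P^*\xi\|^2\le1/(nL)$.

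For $f\in\mathcal S$ let
\[
I_f=\{j:n(f_j-f_{j+1})^2>f_j\},\qquad B_f=(I_f\cup\{0\})+\{0,\dots,L-1\}.
\]
We have $f_0+\sum_{j\in I_f}f_j\le\eps_0$, and $f_j>1/n$ on $I_f$. Hence $|B_f|\le2Ln\eps_0$, and $\sum_{j\in B_f}f_j\le L\eps_0$ by monotonicity. The Cauchy--Schwarz inequality gives $\sum_{j\in B_f}p_j\le L\eps_0+3\sqrt{2L\eps_0}$. For $j\notin B_f$, the quantity $|f_j-(Pf)_j|$ is at most the sum of the $L-1$ preceding jumps of $f$, none of which is indexed by $I_f$. So
\[
\sum_{j\notin B_f}(f-Pf)_j^2\le L^2\eps_0/n .
\]

Fix $f^0\in\mathcal S$. Put $d=f-f^0$ and $B=B_f\cup B_{f^0}$, and note that $\|d\|\le6/\sqrt n$. Splitting $d$ into $Pd$ and the parts of $d-Pd$ outside and inside $B$, we get
\[
\sqrt n\,\ip{\xi}{d}\le6\|P^*\xi\|+2L\sqrt{\eps_0}\,\|\xi\|+12\|\xi1_B\| .
\]
Let $s_j=(p_j+1/n)/n$ and $K>0$. Then $\xi_j^2\le Ks_j+\xi_j^4/(Ks_j)$, and $\E\xi_j^4\le3s_jp_j/n$ by \eqref{eq:mom}. Summing the first term over $B$ and the second over $\N$ gives
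\[
n\,\E\sup_{f\in\mathcal S}\|\xi1_B\|^2\le CK\sqrt{L\eps_0}+3/K .
\]
Take $K=(L\eps_0)^{-1/4}$. Since $\E\ip{\xi}{f^0-p}=0$, we conclude that
\[
n\,\E\sup_{f\in\mathcal S}\ip{\xi}{f-p}\le6L^{-1/2}+2L\sqrt{\eps_0}+C(L\eps_0)^{1/8}.
\]
Choose $L$ large and then $\eps_0$ small.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rough}]
By \eqref{eq:minmax}, $\hat p_0\le\hat g_0\le\max(\hat p_0,1/2)$. If $p_0\ge3/4$, it follows that $|\hat g_0-p_0|\ge|\xi_0|/4$, which gives the first claim. If $p_0<3/4$, we use $n\rho\ge\E Z_+^2$, where $Z=x_0-np_0$. When $np_0\le1/2$, we have $\E Z_+^2\ge\Prb[x_0\ge1]/4\ge np_0/8$. Otherwise $\sigma^2=\E Z^2\ge1/8$ and $\E Z^4\le11\sigma^4$. H\"older's inequality then gives $\E Z_+^2\ge(\E|Z|)^2/4\ge\sigma^2/44$.

For the second claim, let $f,f'$ be decreasing p.m.f.\ and $d=f-f'$. We first show that
\begin{equation}\label{eq:tri}
J(f)\le2J(f')+8n\|d\|^2+\|d\| .
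\end{equation}
If $f_j>2f_j'$, the $j$th term of the sum in $J(f)$ is at most $nf_j^2\le4nd_j^2$. Otherwise it is at most twice the corresponding term of $J(f')$, plus $4n(d_j^2+d_{j+1}^2)$. Together with $f_0\le f_0'+\|d\|$, this proves \eqref{eq:tri}.

Next we bound $\E J(\hat g)$. Let $B$ be a level set of $G=\Pi x$ with value $G_B>0$, and let $d_B\le G_B$ be the drop of $G$ after $B$. For $j\in B$ with $x_j\ge1$, apply \eqref{eq:minmax} to $x-\delta^{[j]}$, taking $i=\min B$. Averages that end in $B$ are at most $G_B-1/|B|$. Averages that start immediately after $B$ are at most $G_B-d_B$. So $\Delta_j\ge\min(1/|B|,d_B)$, and
\[
\sum_{j\in B}x_j\Delta_j\ge|B|G_B\min(1/|B|,d_B)\ge\min(G_B,d_B^2).
\]
Hence $J(\hat g)\le\hat g_0+\sum_j\hat p_j\Delta_j$. The vector $\Pi x-\Pi x'$ is nonnegative and has sum one. So \eqref{eq:stein} gives
\[
\E\sum_j\hat p_j\Delta_j\le n\,\E\ip{\xi}{\hat g-p}+p_0\le\sqrt\rho+p_0 .
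\]
Now $\rho\le1$, $\E\hat g_0\le p_0+\sqrt\rho$, and $p_0\le C\rho$ by the first claim. Therefore $\E J(\hat g)\le C\sqrt\rho$. Taking expectations in \eqref{eq:tri} with $(f,f')=(p,\hat g)$ gives $J(p)\le C\sqrt\rho$. A second use of \eqref{eq:tri}, with $(f,f')=(\hat g,p)$, completes the proof.
\end{proof}

\end{document}
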